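\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Trapping random subspaces one line at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic's ``trapped in a mesh'' theorem says that, under a duality assumption, Gordon's condition for a random subspace to miss a subset of the sphere is sharp. We derive both halves of the theorem from one inequality about a random line, which follows from the fundamental theorem of calculus. The proof uses no Gaussian comparison inequality and no integral geometry. It gives explicit bounds in every dimension, among them Gordon's escape theorem with the optimal constant in the exponent.

\vspace*{0.25in} \noindent {\bf Index Terms: Random subspaces; Gaussian width; escape through a mesh; $\ell_1$-optimization}.

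%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The question studied here arises in the search for sparse solutions of linear systems. Let $A$ be an $m\times n$ matrix with $m<n$, and let $\tilde x$ have $k\geq 1$ positive entries followed by $n-k$ zeros. Then $\tilde x$ is the only minimizer of $\|x\|_1$ subject to $Ax=A\tilde x$ exactly when the null space of $A$ contains no unit vector $w$ with
\begin{equation}
\sum_{i\leq k}w_i+\sum_{i>k}|w_i|\leq 0. \label{eq:l1}
\end{equation}
For Gaussian $A$, one therefore needs to know when a uniformly random subspace of codimension $m$ meets a given subset $S$ of the sphere.

Gordon \cite{Gordon88} showed that the subspace typically misses $S$ once $\sqrt m$ is well above the Gaussian width of $S$. Rudelson and Vershynin \cite{RV} applied this to sparse recovery. Stojnic \cite{Sto13} proved a converse for sets that satisfy a duality assumption. We know of two routes to such a converse.

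The first combines Gordon's min-max comparison inequality with duality and concentration. This is the route of \cite{Sto13}, of the polarity argument in \cite[Remark 2.9]{ALMT}, and of the arguments based on the convex Gaussian min-max theorem \cite{TOH,HR}. It gives the shortest proofs we know, but most of their work lies in the comparison inequality that they quote. The usual proof of that inequality discretizes two index sets, smooths a min-max, interpolates between two Gaussian processes, and checks the signs of mixed second derivatives.

The second route, due to Amelunxen, Lotz, McCoy, and Tropp \cite{ALMT,MT}, applies to convex cones. It needs the conic Crofton and Steiner formulas and the concentration of intrinsic volumes.

We instead build the subspace one direction at a time. A one-dimensional integral shows that each new direction multiplies a certain Gaussian average by at most $\sqrt{1+\lambda}$, where $\lambda>0$ is a free parameter. Applied to the row space of $A$, this gives trapping. Applied to the null space, it gives escape, so Gordon's theorem is proved along the way.

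Several ingredients are borrowed. The passage to a dual certificate is Stojnic's. Bounding a supremum by the integral of a derivative is the simplest form of Rice's method \cite{AW}, a multidimensional form of which was applied to the $\ell_1$ null space property in \cite{ADM}. Rotating a pair of Gaussian vectors is the device of Maurey and Pisier \cite{Pisier}. For the distance to a convex cone, the average that we track is, up to normalization, the conic Wills functional of \cite[Remark 4.7]{MT}, and in that case our Lemma \ref{lem:subspace} also follows from the Crofton and Steiner formulas. Our contribution is the one-line step, Lemma \ref{lem:line}, which needs no convexity, and its use for both halves of the theorem.

Section \ref{sec:key} states the target and the facts that we quote. Section \ref{sec:proof} contains the proof. Sections \ref{sec:disc} and \ref{sec:conc} discuss its scope and sharpness.

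%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Key theorems}
\label{sec:key}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $1\leq m<n$, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max(t,0)$. A \emph{Gaussian} vector or matrix has i.i.d.\ standard normal entries. Let $A$ be a Gaussian $m\times n$ matrix and $g$ a Gaussian vector in $\R^n$. For a real function $f$ on the unit sphere, set
\begin{equation*}
S=\{w:\|w\|=1,\ f(w)\leq 0\},\qquad Y=\{w:Aw=0\}.
\end{equation*}
The subspace $Y$ is uniformly distributed among the subspaces of dimension $n-m$. Define
\begin{equation}
h(x)=\sup_{w\in S}x^Tw,\qquad
\xi(x)=\inf_{\mu\geq 0}\ \sup_{\|w\|=1}\big(x^Tw-\mu f(w)\big), \label{eq:defs}
\end{equation}
and put $w_D=Eh(g)$ and $\xi_D=E\xi(g)$. The duality assumption of \cite{Sto13}, in the weaker of its two forms, is
\begin{equation}
\operatorname{sign}\Big(\min_{w\in Y,\,\|w\|=1}f(w)\Big)
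=\operatorname{sign}\Big(\sup_{\nu\in\R^m}\ \inf_{\|w\|=1}\big(f(w)-\nu^TAw\big)\Big). \tag{D}\label{eq:D}
\end{equation}
As in \cite{Sto13}, the assumption includes that the minimum on the left is attained.

\begin{theorem}[Trapped in a mesh; {\cite[Theorems 4 and 5]{Sto13}}]
\label{thm:sto}
Let $n\to\infty$ with $m$ proportional to $n$. Assume that \eqref{eq:D} holds and that $\xi(g)$ concentrates around $\xi_D$.
\begin{enumerate}
\item[1)] If $\xi_D\geq(1+\epsilon_1)\sqrt m+\epsilon_2\sqrt n$ for fixed $\epsilon_1,\epsilon_2>0$, then $P(Y\cap S\neq\emptyset)\to 1$.
\item[2)] If $\sqrt m-\frac{1}{4\sqrt m}-\xi_D\to\infty$, then $P(Y\cap S=\emptyset)\to 1$.
\end{enumerate}
The same holds with $h$ and $w_D$ in place of $\xi$ and $\xi_D$.
\end{theorem}

\noindent\textbf{Remark}: As printed in \cite{Sto13}, part 2) asks only that the gap $\sqrt m-\frac{1}{4\sqrt m}-\xi_D$ be positive. It is deduced there from Gordon's bound
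\begin{equation}
P(Y\cap S\neq\emptyset)\leq 3.5\exp\Big(-\tfrac{1}{18}\big(\sqrt m-\tfrac{1}{4\sqrt m}-w_D\big)_+^2\Big), \label{eq:gordon}
\end{equation}
which tends to zero only for a diverging gap. With a bounded gap the conclusion is false in general, as Section \ref{sec:cap} shows, so we have made the divergence explicit. For every positive gap we prove a bound stronger than \eqref{eq:gordon}.

\medskip
We quote two textbook facts about Lipschitz functions. One is Rademacher's theorem: a Lipschitz function on $\R^n$ is differentiable almost everywhere. The other is Gaussian concentration.

\begin{theorem}[{\cite[Theorem 5.5]{BLM}}]
\label{thm:conc}
If $F:\R^n\to\R$ is $1$-Lipschitz, then $Ee^{tF(g)}\leq e^{tEF(g)+t^2/2}$ for all $t\in\R$.
\end{theorem}

Theorem \ref{thm:conc} lets us drop the concentration assumption of Theorem \ref{thm:sto}. If that assumption is kept, part 1) does not need Theorem \ref{thm:conc}; see Section \ref{sec:comments}.

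%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Revisiting the trapped in a mesh theorem}
\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call $d:\R^n\to[0,\infty)$ \emph{admissible} if it is $1$-Lipschitz and $d(cx)=c\,d(x)$ for all $c>0$. We first show that each of the two events to be bounded forces an admissible function to vanish at a nonzero point of a random subspace. We then bound the probability of such a zero.

\subsection{Deterministic view}
\label{sec:det}

From \eqref{eq:defs} we have $h(x)\leq\xi(x)\leq\|x\|$ and $\xi(x)\leq\xi(y)+\|x-y\|$. Rescaling $\mu$ gives $\xi(cx)=c\,\xi(x)$ for $c>0$. Hence, unless $\xi\equiv-\infty$, the function $\xi$ is $1$-Lipschitz and $\xi_+$ is admissible.

Suppose that $Y$ misses $S$ and that \eqref{eq:D} holds. The minimum in \eqref{eq:D} is then positive, so $\inf_{\|w\|=1}(f(w)-\nu^TAw)>0$ for some $\nu$. This inequality survives a small perturbation of $\nu$, so
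\begin{equation}
\text{there is $\nu\neq 0$ such that $f(w)\geq\nu^TAw$ for all unit vectors $w$.} \label{eq:cert}
\end{equation}
Taking $\mu=1$ in \eqref{eq:defs}, we conclude that
\begin{equation}
\xi_+(A^T\nu)=0\quad\text{for some }\nu\neq 0. \label{eq:miss}
\end{equation}

Suppose instead that $Y$ meets $S$. The distance to the cone over $S$,
\begin{equation*}
d_S(x)=\inf\{\|x-cw\|:c\geq 0,\ w\in S\},
\end{equation*}
is admissible and vanishes at a nonzero point of $Y$. Minimizing over $c$ gives
\begin{equation}
d_S(x)^2=\|x\|^2-h(x)_+^2\geq\|x\|^2-h(x)^2. \label{eq:pyth}
\end{equation}

\subsection{Probabilistic view}
\label{sec:prob}

\begin{lemma}[One line]
\label{lem:line}
Let $d$ be admissible, let $\lambda>0$, and let $g,a$ be independent Gaussian vectors in $\R^n$. Then
\begin{equation*}
E\sup_{t\in\R}e^{-\lambda d(g+ta)^2/2}\leq\sqrt{1+\lambda}\;Ee^{-\lambda d(g)^2/2}.
\end{equation*}
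\end{lemma}

\begin{proof}
The function $\psi(t)=e^{-\lambda d(g+ta)^2/2}$ is Lipschitz and at most $1$. If $d(a)>0$, then $\psi(t)\to 0$ as $t\to+\infty$, because $d(g+ta)\geq t\,d(a)-\|g\|$. The fundamental theorem of calculus therefore gives
\begin{equation}
\sup_t\psi(t)\leq{\bf 1}_{\{d(a)=0\}}+\int_\R(-\psi'(t))_+\,dt. \label{eq:ftc}
\end{equation}
For fixed $t$, the vectors $u=(g+ta)/\sqrt{1+t^2}$ and $v=(a-tg)/\sqrt{1+t^2}$ are independent and Gaussian, and $a=(tu+v)/\sqrt{1+t^2}$. Put $r=d(u)$. Almost surely $d$ is differentiable at $u$, and then homogeneity gives $\nabla d(g+ta)=\nabla d(u)$ and $\nabla d(u)^Tu=r$. Hence
\begin{equation}
-\psi'(t)=\lambda r\,\big(tr+\nabla d(u)^Tv\big)\,e^{-\lambda(1+t^2)r^2/2}. \label{eq:deriv}
\end{equation}

The law of $(u,v)$ does not depend on $t$. By Tonelli's theorem, we may thus compute the mean of the integral in \eqref{eq:ftc} from \eqref{eq:deriv} using a single pair $(u,v)$ for all $t$. Condition on $u$. If $r=0$, the contribution is zero. If $r>0$, note that $\nabla d(u)^Tv$ is centered normal with standard deviation $\sigma=\|\nabla d(u)\|\leq 1$, and substitute $y=tr$. With $Z,Z'$ independent standard normals, the contribution is $e^{-\lambda r^2/2}$ times
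\begin{equation*}
\lambda\int_\R E(y+\sigma Z)_+\,e^{-\lambda y^2/2}\,dy
=\sqrt{2\pi\lambda}\;E\Big(\frac{Z'}{\sqrt\lambda}+\sigma Z\Big)_+
=\sqrt{1+\lambda\sigma^2}\leq\sqrt{1+\lambda}.
\end{equation*}
Taking expectations in \eqref{eq:ftc} now yields
\begin{equation*}
E\sup_t\psi(t)\leq P(d(g)=0)+\sqrt{1+\lambda}\;E\big[e^{-\lambda d(g)^2/2}{\bf 1}_{\{d(g)>0\}}\big]
\leq\sqrt{1+\lambda}\;Ee^{-\lambda d(g)^2/2}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[A subspace]
\label{lem:subspace}
Let $d$ be admissible, let $\lambda>0$, and let $G$ be a Gaussian $n\times q$ matrix. Then
\begin{equation*}
P\big(d(G\nu)=0\text{ for some }\nu\neq 0\big)\leq 2(1+\lambda)^{(q-1)/2}\,Ee^{-\lambda d(g)^2/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Call the columns $a_1,\dots,a_{q-1},g$. Put $d_0=d$ and $d_j(x)=\inf_t d_{j-1}(x+ta_j)$. Each $d_j$ is admissible and depends only on $a_1,\dots,a_j$. Apply Lemma \ref{lem:line} to $d_{j-1}$, conditionally on $a_1,\dots,a_{j-1}$, for $j=1,\dots,q-1$. This gives
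\begin{equation}
P(d_{q-1}(g)=0)\leq Ee^{-\lambda d_{q-1}(g)^2/2}\leq(1+\lambda)^{(q-1)/2}\,Ee^{-\lambda d(g)^2/2}. \label{eq:iter}
\end{equation}
For a unit vector $\theta\in\R^q$, let $\mathcal E_\theta$ be the event that $d(G\nu)=0$ for some $\nu$ with $\theta^T\nu>0$. By rotation invariance, $P(\mathcal E_\theta)$ does not depend on $\theta$. On the event in the lemma, $\mathcal E_\theta$ occurs for at least half of all $\theta$. Averaging over $\theta$ shows that this event has probability at most $2P(\mathcal E_{e_q})$. On $\mathcal E_{e_q}$ we can scale $\nu$ so that $\nu_q=1$. Then $d_{q-1}(g)=0$, and \eqref{eq:iter} applies.
\end{proof}

It remains to insert the two functions from Section \ref{sec:det}.

\medskip\noindent\emph{The row space.}
Assume that \eqref{eq:D} holds almost surely and that $\Delta=\xi_D-\sqrt m>0$. By \eqref{eq:miss}, Lemma \ref{lem:subspace} with $G=A^T$ and $d=\xi_+$, and the inequality $1+\lambda\leq e^\lambda$,
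\begin{equation}
P(Y\cap S=\emptyset)\leq 2Ee^{\lambda(m-\xi_+(g)^2)/2}\qquad\text{for all }\lambda>0. \label{eq:trap0}
\end{equation}
Choose $\lambda=\Delta/\sqrt m$. Since $\xi_+^2\geq 2\sqrt m\,\xi-m$, Theorem \ref{thm:conc} gives
\begin{equation}
P(Y\cap S=\emptyset)\leq 2Ee^{\Delta(\sqrt m-\xi(g))}\leq 2e^{-\Delta^2/2}. \label{eq:trap}
\end{equation}

\medskip\noindent\emph{The null space.}
Assume that $w_D\leq(1-\delta)\sqrt m$ with $0<\delta<1$. We may take $S$ nonempty, so that $h$ is $1$-Lipschitz and $w_D\geq 0$. The subspace $Y$ has the law of the range of a Gaussian $n\times(n-m)$ matrix. For $0<s<1$, apply Lemma \ref{lem:subspace} with $d=d_S$ and $1+\lambda=1/(1-s)$. Using \eqref{eq:pyth}, and then rescaling the Gaussian integral by $\sqrt{1+\lambda}$, we get
\begin{equation*}
P(Y\cap S\neq\emptyset)\leq 2(1+\lambda)^{(n-m-1)/2}\,Ee^{-\lambda(\|g\|^2-h(g)^2)/2}
=2(1-s)^{(m+1)/2}\,Ee^{sh(g)^2/2}.
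\end{equation*}
Let $Z$ be a standard normal independent of $g$. Theorem \ref{thm:conc}, applied conditionally on $Z$, gives
\begin{equation*}
Ee^{sh(g)^2/2}=Ee^{\sqrt s\,Zh(g)}\leq Ee^{\sqrt s\,Zw_D+sZ^2/2}
=(1-s)^{-1/2}\exp\Big(\frac{s\,w_D^2}{2(1-s)}\Big).
\end{equation*}
Choose $1-s=(1-\delta)^2$, so that $w_D^2/(1-s)\leq m$. Since $\log(1-\delta)\leq-\delta-\delta^2/2$,
\begin{equation}
P(Y\cap S\neq\emptyset)\leq 2(1-\delta)^m e^{m(\delta-\delta^2/2)}\leq 2e^{-m\delta^2}. \label{eq:escape}
\end{equation}

We collect these bounds in a theorem.

\begin{theorem}[Trapped in a mesh, explicit form]
\label{thm:main}
Let $1\leq m<n$, and let $f,S,Y,\xi_D$ be as in Section \ref{sec:key}.
\begin{enumerate}
\item[1)] If \eqref{eq:D} holds almost surely and $\xi_D>\sqrt m$, then
\begin{equation*}
P(Y\cap S=\emptyset)\leq 2e^{-(\xi_D-\sqrt m)^2/2}.
\end{equation*}
\item[2)] If $\xi_D<\sqrt m$, then
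\begin{equation*}
P(Y\cap S\neq\emptyset)\leq 2e^{-(\sqrt m-\xi_D)^2}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) is \eqref{eq:trap}. Part 2) is trivial if $S$ is empty. Otherwise $0\leq w_D\leq\xi_D$, and we let $\delta\uparrow 1-\xi_D/\sqrt m$ in \eqref{eq:escape}.
\end{proof}

\subsection{A formulation through the Gaussian width}
\label{sec:alt}

\begin{theorem}[Trapped in a mesh, width form]
\label{thm:alt}
Theorem \ref{thm:main} holds with $w_D$ in place of $\xi_D$. In this form, part 2) holds for every subset $S$ of the sphere.
\end{theorem}

\begin{proof}
Part 1) follows from Theorem \ref{thm:main} because $\xi_D\geq w_D$. For part 2), let $\delta\uparrow 1-w_D/\sqrt m$ in \eqref{eq:escape}, whose derivation did not involve $f$.
\end{proof}

Under either hypothesis of Theorem \ref{thm:sto}, the corresponding bound above tends to zero. Thus Theorems \ref{thm:main} and \ref{thm:alt} prove both parts of Theorem \ref{thm:sto} in both formulations. In part 1), the failure probability is at most $2e^{-\epsilon_2^2n/2}$.

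\subsection{Comments}
\label{sec:comments}

\begin{enumerate}
\item Part 1) of Theorem \ref{thm:sto} follows from \eqref{eq:trap0} without Theorem \ref{thm:conc}. Of the concentration assumption we need only that $\xi(g)/\xi_D\to 1$ in probability. Then $p_n=P(\xi_+(g)^2<(1+\epsilon_1)m)\to 0$. With $\lambda=2T/m$, the right side of \eqref{eq:trap0} is at most $2e^Tp_n+2e^{-\epsilon_1T}$. Let $n\to\infty$ and then $T\to\infty$. Since $\xi\geq h$, the same argument covers the width form.

\item Assumption \eqref{eq:D} was used only to obtain \eqref{eq:cert} when $Y$ misses $S$. If it fails with probability at most $p$, the bound in part 1) increases by at most $p$.

\item Lemma \ref{lem:line} is sharp. If $d$ is the distance to a subspace of codimension $j\geq 1$, both sides equal $(1+\lambda)^{-(j-1)/2}$. So the factor $\sqrt{1+\lambda}$ accounts for exactly one dimension, which is why the iteration reaches the exact threshold.
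\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion -- scope and sharpness}
\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Homogeneous $f$}
\label{sec:hom}

Let $f:\R^n\to\R$ be positively homogeneous of positive degree. For such $f$, \cite[Section 4.1]{Sto13} also considers \eqref{eq:D} with the unit ball in place of the sphere and with all extrema attained. Our proof covers this variant provided $f$ takes a negative value. Indeed, if $Y$ misses $S$, the primal value over the ball is $0$, and hence so is the dual value. A dual maximizer $\nu$ satisfies $f(w)\geq\nu^TAw$ on the ball, and $\nu\neq 0$ because $f$ is negative somewhere. This is \eqref{eq:cert}.

Some such proviso is necessary. For $f=d_S\geq 0$, duality over the ball holds trivially, whatever the closed set $S$. Yet a fine finite net of the sphere has width close to $\sqrt n$ and is almost surely missed by $Y$.

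If $f$ is convex, positively homogeneous of degree one, and negative somewhere, no duality assumption is needed. When $Y$ misses $S$ we have $f\geq 0$ on $Y$. The Hahn--Banach theorem then extends the zero functional on $Y$ to a linear functional $w\mapsto\nu^TAw$ dominated by $f$, and again $\nu\neq 0$. In particular, the bounds of Theorem \ref{thm:alt} apply to the function in \eqref{eq:l1} and place the threshold for $\ell_1$ recovery at $m\approx w_D^2$.

\subsection{An example: spherical caps}
\label{sec:cap}

Fix $0<\alpha<1$ and $t>0$, and let $m/n\to\alpha$. For large $n$ put
\begin{equation*}
\rho=\frac{\sqrt m-t}{\sqrt n},\qquad c=\sqrt{1-\rho^2},\qquad f(w)=c-w_1.
\end{equation*}
Let $\Pi$ be the orthogonal projection onto $Y$. The primal value in \eqref{eq:D} is $c-\|\Pi e_1\|$. The dual value is $\sup_\nu(c-\|e_1+A^T\nu\|)$, which is the same number. So \eqref{eq:D} holds for every $A$.

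Write $x=(x_1,x')$. If $x_1<c\|x\|$, then $h(x)=\xi(x)=cx_1+\rho\|x'\|$. For the lower bound on $h$, maximize over the unit vectors with $w_1=c$. For the upper bound on $\xi$, take $\mu=c\|x'\|/\rho-x_1$. The event $g_1\geq c\|g\|$ has exponentially small probability, so both $w_D$ and $\xi_D$ equal $\sqrt m-t+o(1)$. The concentration assumption holds by Theorem \ref{thm:conc}.

Now $Y$ meets $S$ exactly when $B=1-\|\Pi e_1\|^2\leq\rho^2$. The variable $B$ has the beta distribution with parameters $m/2$ and $(n-m)/2$. By the central limit theorem, $\sqrt{nB}-\sqrt m$ converges in law to a centered normal with variance $(1-\alpha)/2$. With $\Phi$ the standard normal distribution function,
\begin{equation}
P(Y\cap S\neq\emptyset)\longrightarrow\Phi\Big(-t\sqrt{\tfrac{2}{1-\alpha}}\Big)>0. \label{eq:cap}
\end{equation}

This has two consequences. First, no fixed gap suffices in part 2) of Theorem \ref{thm:sto}. Second, suppose that a bound $Ce^{-\kappa(\sqrt m-w_D)^2}$ holds for all $m,n,S$ with $w_D<\sqrt m$. Letting $t\to\infty$ and then $\alpha\to 0$ in \eqref{eq:cap} gives $\kappa\leq 1$, and a shift by $\frac{1}{4\sqrt m}$ does not affect this. By Theorem \ref{thm:alt}, the best replacement for the constant $18$ in \eqref{eq:gordon} is therefore $1$. This value was asked for in the remark after \cite[Theorem 3]{Sto13}. The usual combination of Gordon's inequality with concentration gives the value $2$ \cite[Corollary 3.3]{CRPW}. For convex cones, see \cite{MT} for refined tail bounds and \cite{Kab} for extremal properties of caps. We do not claim that our prefactor $2$ is optimal.

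%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Minimizing an admissible function $d$ along one random direction multiplies $Ee^{-\lambda d(g)^2/2}$ by at most $\sqrt{1+\lambda}$. Iterating this over the row space of a Gaussian matrix gives Stojnic's trapping theorem, and iterating it over the null space gives Gordon's escape theorem. The argument needs neither a comparison of Gaussian processes nor a kinematic formula. It also removes the assumptions of concentration and of proportional growth from the original statement.

\end{document}
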